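# The Price of a Public Sketch in Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The fast mixing mechanism of Lev et al. (2026b) compresses an $n\times d$ dataset with a public sketch and privatizes the result with a secret Gaussian sketch. It can require much more noise than the Gaussian sketch alone. We ask how much of this loss is forced by making the first sketch public, and how many secret bits would remove it. We answer both questions for private spectral approximation of the Gram matrix.

For large $n$, the best additive error attainable from a public sketch with $k$ rows is $\widetilde\Theta\big(\sqrt d/\varepsilon+d^2/(k\varepsilon^2)\big)$. A new mechanism attains this rate and removes the polynomial dependence of fast mixing on $n$. Giving the sketch $cd^3/k$ secret bits leaves the rate unchanged, whereas $C(d^3/k+\log(n/\delta))$ bits eliminate its second term. The lower bound also covers adaptive linear measurements and arbitrary interactive protocols. As an application, one pass over the entries of the dataset requires $\widetilde\Theta(d^{5/2}/\varepsilon)$ bits of memory for near-optimal private accuracy if the coins used during the pass are public. With secret coins, or without privacy, $\widetilde O(d^2)$ bits suffice.

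## 1 Introduction

A sketch replaces a tall matrix $X\in\mathbb R^{n\times d}$ by a short matrix $SX$ with nearly the same Gram matrix. About $d$ rows are enough, and it does not matter who knows $S$, provided that the data do not depend on it.

Under differential privacy (DP), it does matter. A secret Gaussian sketch is itself a private mechanism once the spectrum of $X^\top X$ is lifted by a ridge of order $\sqrt d/\varepsilon$ (Blocki et al., 2012; Sheffet, 2017; Lev et al., 2025). This ridge governs the error of the resulting regression algorithms (Lev et al., 2026a).

Dense Gaussian sketches are slow, so Lev et al. (2026b), following Upadhyay (2014), put a fast sketch with $k$ rows in front. Their mechanism, FastMix, treats the fast sketch as *public*. This is useful, because the parties who compute a sketch must know its seed. However, FastMix can inflate the ridge by a factor of about $\sqrt{n/k}$. Its authors suggest that other fast sketches, such as those of lower coherence, might do better. We ask a different question:

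> *How much of a sketch must be kept secret for compression to cost nothing in private accuracy?*

### 1.1 Our Contributions

Consider all mechanisms that take $kd$ linear measurements of $X$ and then apply an arbitrary randomized procedure. The measurements may use unlimited public randomness and $r$ secret bits. For $n\ge d^2/\varepsilon^2$ and $k=\widetilde\Omega(d)$, we show that the optimal ridge is

$$
\lambda^\star(k,r)=\begin{cases}\widetilde\Theta\Big(\dfrac{\sqrt d}{\varepsilon}+\dfrac{d^2}{k\varepsilon^2}\Big)&\text{if } r\le c\,d^3/k,\\[3mm] \widetilde\Theta\Big(\dfrac{\sqrt d}{\varepsilon}\Big)&\text{if } r\ge C\big(d^3/k+\log(n/\delta)\big).\end{cases}\tag{1}
$$

Thus a public sketch needs about $d^{3/2}/\varepsilon$ rows to match the Gaussian sketch. A sketch with $O(d)$ rows needs about $d^2$ secret bits, and a small constant fraction of that number gains nothing.

Section 3 gives the public upper bound. The previous bounds for a public sketch were $\widetilde O(\sqrt{dn/k}/\varepsilon)$ and $\widetilde O(d/\varepsilon^2)$ at best (Lev et al., 2026b). Section 4 gives the lower bound and the secret upper bound. The lower bound extends to nonlinear compression, and Section 5 uses it to determine the memory needed for private streaming.

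## 2 Problem Setup and Background

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. Logarithms are natural. The symbols $c,C$ denote positive universal constants that may change between occurrences. We set $L=\log(n/\delta)$ and $\tau=\log(2/\delta)$, and tildes hide powers of $L$.

**Problem Setup.** A dataset is a matrix $X\in\mathbb R^{n\times d}$ whose rows satisfy $\|x_i\|\le1$. A mechanism has *ridge* $\lambda$ if, on every dataset, with probability at least $9/10$ it outputs a symmetric matrix $A$ with

$$\tfrac34X^\top X-\lambda I\preceq A\preceq\tfrac54X^\top X+\lambda I .$$

Throughout, we assume that $n\ge d$, $\varepsilon\le1$, $\delta\le\varepsilon^2/d^2$, and $\varepsilon d\ge C_0L$ for a sufficiently large constant $C_0$.

### 2.1 Differential Privacy

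Two laws $p,q$ are *$(\varepsilon,\delta)$-close* if $p(E)\le e^\varepsilon q(E)+\delta$ and $q(E)\le e^\varepsilon p(E)+\delta$ for every event $E$. Two datasets are neighbors if one is obtained by zeroing a row of the other. A mechanism is $(\varepsilon,\delta)$-DP if its output laws on neighbors are $(\varepsilon,\delta)$-close. Changing every output law by at most $\beta$ in total variation increases $\delta$ by at most $4\beta$.

**Definition 1 (Two-stage mechanism).** A two-stage mechanism of size $m$ with $r$ secret bits draws, independently of $X$, a public seed $P$ and a secret seed $R$ with at most $2^r$ values. It then computes a transcript $\Pi$, determined by $(X,P,R)$, of one of two types.

- *Linear:* the values of $m$ linear functionals of the entries of $X$. Each functional may depend on earlier values.
- *Finite:* at most $m$ bits exchanged interactively between a party holding the first $\lfloor d/2\rfloor$ columns and a party holding the rest.

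Finally, it generates $A$ from $(\Pi,P,R)$, using unlimited secret randomness. The mechanism is *private* if $X\mapsto(P,A)$ is $(\varepsilon,\delta)$-DP.

The transcript need not be private. A sketch $SX$ with $k$ rows is a linear transcript of size $kd$. Our privacy requirement is weaker than privacy for every value of $P$, which strengthens the lower bound.

### 2.2 Subsampled Randomized Hadamard Transform

Pad $X$ with zero rows so that $n$ is a power of two. The subsampled randomized Hadamard transform (SRHT) takes $k$ rows of the $\pm1$ Walsh–Hadamard matrix, sampled uniformly without replacement. It multiplies the columns by independent signs $b_1,\dots,b_n$ and divides by $\sqrt k$. Its columns have unit norm.

**Proposition 1 (Tropp, 2011).** *Let $S$ be an SRHT with $k\ge C(d+\log(n/\beta))\log(d/\beta)$ rows. For every $X$, with probability at least $1-\beta$,*

$$0.9\,X^\top X\preceq X^\top S^\top SX\preceq1.1\,X^\top X.\tag{2}$$

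### 2.3 Differential Privacy via Gaussian Sketches

Lev et al. (2025) show that, for $1<\alpha<\gamma$, one sample from $\mathcal N(0,X^\top X+\gamma I)$ has order-$\alpha$ Rényi divergence at most

$$\varphi(\alpha;\gamma)=\frac{\alpha\log(1-1/\gamma)-\log(1-\alpha/\gamma)}{2(\alpha-1)}$$

between neighbors. By composition and conversion (Mironov, 2017), $k_1$ independent samples that obey this bound in both directions have $(\varepsilon_{\rm G},\delta/2)$-close laws, where

$$\varepsilon_{\rm G}=\inf_{1<\alpha<\gamma}\Big\{k_1\varphi(\alpha;\gamma)+\frac{\tau}{\alpha-1}\Big\}.$$

Our default parameters, for which $\varepsilon_{\rm G}\le\varepsilon/2$ (Appendix A), are

$$k_1=2500\,d,\qquad\gamma=6\sqrt{k_1\tau}/\varepsilon.\tag{3}$$

## 3 The Whitened Mixing Mechanism

Let $S\in\mathbb R^{k\times n}$ have unit-norm columns $u_1,\dots,u_n$ and coherence $\Delta=\max_{i\ne j}|\langle u_i,u_j\rangle|$. For a noise level $\eta$, define

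$$Z=SX,\qquad\Sigma=Z^\top Z+\eta^2I,\qquad v_i=Z^\top u_i-x_i=\sum_{j\ne i}\langle u_i,u_j\rangle x_j .$$

FastMix releases samples from $\mathcal N(0,\Sigma)$ and calibrates $\eta$ to $\max_i\|v_i\|$. For a random sketch, however, $v_i$ is large only in directions where $\Sigma$ is large, and there the samples already carry noise. We therefore use the *whitened leakage*

$$\mu(X)=\max_i\|\Sigma^{-1/2}v_i\|.$$

**Lemma 1.** *Suppose $\gamma>1$ and $\eta\ge\sqrt\gamma+2\gamma\mu(X)$. Let $\Sigma'$ be the covariance for a neighbor $X'$, and let $E=\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$. Then $\|E\|_F\le1/\gamma$. For $1<\alpha<\gamma$, both Rényi divergences between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ are at most $\varphi(\alpha;\gamma)$.*

**Proof Sketch.** As in Lev et al. (2026b), $\Sigma'-\Sigma$ is a rank-two update. We bound it after whitening and apply a Gaussian comparison. See Appendix B.

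To obtain privacy for every $S$, we check the hypothesis of Lemma 1 by propose-test-release (Dwork and Lei, 2009). Computing $\mu(X)$ directly takes $O(nd^2)$ time, so the test uses a random projection.

> **Algorithm 1: WhiteMix**
>
> **Input:** dataset $X$, sketch $S$ with unit-norm columns, parameters $k_1,\gamma,\delta$.
>
> 1. Set $\mu_0=3\Delta\sqrt d$, $\ \eta=\sqrt\gamma+16\gamma\mu_0$, and $q=\lceil4\log(8n/\delta)\rceil$.
> 2. Compute $Z=SX$ and a $d\times d$ matrix $Q$ with $Q^\top Q=\Sigma^{-1}$.
> 3. Draw $G\in\mathbb R^{q\times d}$ with i.i.d. $\mathcal N(0,1/q)$ entries, and set $\widehat\mu=\max_i\|GQv_i\|$.
> 4. Draw $z\sim{\rm Lap}(0,1)$. If $\widehat\mu+\mu_0z/\tau>3\mu_0$, output $\bot$ and stop.
> 5. Output $Y=S_{\rm G}Z+\eta\xi$, where $S_{\rm G}\in\mathbb R^{k_1\times k}$ and $\xi\in\mathbb R^{k_1\times d}$ are independent standard Gaussian matrices.

**Theorem 1.** *Let $\gamma\ge2$.*

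1. *For every $S$ with unit-norm columns, Algorithm 1 is $\big(\varepsilon_{\rm G}+16\tau/\gamma+\tau/\sqrt{\gamma d},\ \delta\big)$-DP.*
2. *Let $S$ be an SRHT with $k\ge CdL$ rows. The algorithm runs in time $O(ndL+kd(k_1+d))$. For every $X$, with probability at least $1-\delta$, the test passes, (2) holds, and*
$$\eta^2\le\gamma\Big(1+C\sqrt{\gamma dL/k}\Big)^2.$$
3. *With this sketch and the parameters (3), the release $A=Y^\top Y/k_1$ is $(\varepsilon,\delta)$-DP and has ridge*
$$O\Big(\frac{\sqrt{dL}}{\varepsilon}+\frac{d^2L^2}{k\varepsilon^2}\Big).$$

**Proof Sketch.** If two neighbors both have large leakage, both are rejected with high probability. Otherwise Lemma 1 applies, and their whitening matrices can be chosen close to each other, which makes $\widehat\mu$ stable. For an SRHT, the random signs give $\mu(X)\le\mu_0$ whatever the spectrum of $X$. See Appendix B.

**Comparison to Existing Literature.** For an SRHT and unit-norm rows, $\mathbb E\|v_i\|^2=n/k-1$. On such data with $\lambda_{\min}(X^\top X)=0$, FastMix multiplies $\gamma$ by a factor of order at least $\sqrt{n/k}$ in root mean square. WhiteMix has $\eta^2=(1+o(1))\gamma$ once $k\gg\gamma dL$, on every dataset. Under (3), its test uses only an $O(\sqrt{\tau/(\varepsilon d)})$ fraction of the privacy budget. The use of relative Frobenius distance to privatize Gaussian samples appears in Alabi et al. (2023).

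**Removing the Test.** For an SRHT, skipping Steps 3 and 4 changes the joint law of $S$ and the output by at most $\delta$ in total variation. After dividing $\delta$ by five, we obtain a private linear two-stage mechanism with the same ridge bound and no secret bits.

## 4 How Much of the Sketch Must Be Secret

We now show that the second term in Theorem 1 is unavoidable.

**Theorem 2.** *There are constants $c,C_1>0$ with the following property. Suppose a private two-stage mechanism, linear or finite, has size $m\ge d^2$, $r$ secret bits, and ridge $\lambda$. If $n\ge C_1d(\lambda+1)$, then*

$$m\cdot\big(\varepsilon^2d(\lambda+1)+r\big)\ge c\,d^4 .$$

The main tool says that the score of a short transcript has sub-Gaussian behavior, however many rows the data have.

**Lemma 2.** *Let $U,V$ be independent $N\times h$ standard Gaussian matrices. Let $\Pi$ be one of the following:*

- *the transcript of a deterministic protocol of at most $m$ bits between holders of $U$ and $V$;*
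- *the values of at most $2m$ adaptively chosen linear functionals, each involving only $U$ or only $V$.*

*Set $\Psi=\mathbb E[U^\top V\mid\Pi]$. There is a function $K=K(\Pi)\ge0$ with $\mathbb EK\le m$ such that*

$$\mathbb E\exp\big(\langle\Gamma,\Psi\rangle-3\|\Gamma\|^2K\big)\le1\qquad\text{for all }\Gamma\in\mathbb R^{h\times h}\text{ with }\|\Gamma\|\le\tfrac12 .$$

**Proof Sketch.** For Theorem 2, draw $N\approx d\lambda$ Gaussian rows whose two halves have an unknown cross-covariance. An accurate output must have correlation of order $d^2$ with the score of the transcript. By Lemma 2, this requires mutual information of order $d^4/m$ with the transcript. Privacy allows $O(N\varepsilon^2)$ of it to come from the data, and the secret seed supplies at most $r$ more. For Lemma 2, we transport correlated Gaussians into each rectangle of the protocol. See Appendix C.

The dependence on $r$ is also tight.

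**Theorem 3.** *For every $k\ge2500\,d$, there is a list of $2^r$ matrices in $\mathbb R^{k\times n}$, where $r=O(d^3/k+L)$, with the following property. Choose $S$ secretly and uniformly from the list, and let $Y=S_{\rm G}SX+3\sqrt\gamma\,\xi$ with the parameters (3). Then $Y$ is $(\varepsilon,\delta)$-DP, and $Y^\top Y/k_1$ has ridge $O(\sqrt{dL}/\varepsilon)$.*

**Proof Sketch.** The claim holds for a secret Gaussian $S$. In that case $Y$ carries only $O(d^3/k+L)$ bits of information about $S$. By soft covering (Wyner, 1975; Han and Verdú, 1993), a random list indexed by that many bits reproduces the law of $Y$. A union bound in the style of Newman (1991) gives one list for all datasets. See Appendix D.

**Corollary 1.** *Let $\lambda^\star(k,r)$ be the infimal ridge of private linear two-stage mechanisms of size $kd$ with $r$ secret bits. If $n\ge d^2/\varepsilon^2$ and $k\ge CdL$, then (1) holds.*

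**Role of the Fast Sketch.** Theorem 2 also constrains FastMix, although FastMix reads $X$ again to choose its noise level. Suppose that this level, which it releases, is at most $\eta_0$ with probability $1-\delta$ on every dataset. Raising the noise to $\eta_0$ is post-processing, and the result is within total variation $\delta$ of a two-stage mechanism. Hence no public subspace embedding, however incoherent, lets $\eta_0^2$ beat the first line of (1).

**Hiding the SRHT.** For $k\ge d$ and $n\ge d^2$, even a secret SRHT forces $\lambda+1=\Omega(d^2/k)$, whatever follows it (Appendix E). At constant $\varepsilon$, hiding it therefore gains at most logarithmic factors.

**Comparison to Existing Literature.** The $\sqrt d/\varepsilon$ term corresponds to known lower bounds for private covariance estimation (Kamath et al., 2022; Narayanan, 2023; Portella and Harvey, 2024). These use fingerprinting (Bun et al., 2014) and do not involve compression. Our proof also draws on the following ideas.

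- Bounding the information in a private release is due to McGregor et al. (2010) and Bun and Steinke (2016).
- Barnes and Özgür (2021) relate sub-Gaussian scores to mutual information. Feldman et al. (2025) show that learning from fewer samples can force more memorization.
- We shift the correlation to zero with shared randomness, as in Hadar et al. (2019).
- Lemma 2 is related to the correlation inequality of Chakrabarti and Regev (2012), the reverse hypercontractivity for even functions of Nakamura and Tsuji (2024), and the first-moment bound of Girish et al. (2023). We need an exponential bound for uncentered rectangles, and prove it directly.

Kapralov et al. (2016) imitate a Gaussian sketch using a hidden CountSketch. Canonne et al. (2025) and Kalinin and Pagh (2026) economize on the randomness of the privacy noise, which is free in our model. To our knowledge, no earlier work gives a trade-off among sketch size, seed secrecy and ridge.

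## 5 Application: Memory for Private Streaming

Suppose the entries of $X$ arrive one at a time, in an arbitrary order. An algorithm makes $p$ passes with $s$ bits of memory. It may read a public seed and fixed tables for free. It draws at most $r$ secret bits in total before the last pass ends, and any number afterwards. It is private if its output, together with the public seed, is $(\varepsilon,\delta)$-DP.

**Corollary 2.** *Let $C\sqrt{dL}/\varepsilon\le\lambda\le cd/\varepsilon^2$ and $n\ge Cd\lambda$. The following hold for private streaming algorithms with ridge $\lambda$.*

1. *If $r\le\varepsilon^2d\lambda$, then $ps=\Omega\big(d^3/(\varepsilon^2\lambda)\big)$.*
2. *With $r=0$, one pass and $s=\widetilde O\big(d^3/(\varepsilon^2\lambda)\big)$ suffice.*
3. *With $r=O(d^2)$, one pass and $s=\widetilde O(d^2)$ suffice.*

**Proof Sketch.** A streaming algorithm yields a finite transcript of size $2ps$. Conversely, the sketches of Theorems 1 and 3 can be maintained with $O(L)$ bits per entry. See Appendix E.

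At the smallest ridge, public coins require $\widetilde\Theta(d^{5/2}/\varepsilon)$ bits in one pass. The hard datasets have $\widetilde\Theta(d^{3/2}/\varepsilon)$ nonzero rows, so this is as much memory as storing them. Without privacy, $\widetilde O(d^2)$ bits suffice by Proposition 1. The same bounds govern communication when two parties hold different columns, report to a trusted curator, and have no coins hidden from the adversary.

Dinur et al. (2023) and Epasto et al. (2026) separate private from non-private memory, using cryptography and user-level continual release, respectively. The separation here concerns a single release, and it disappears when the coins are secret.

## 6 Discussion and Future Work

The polynomial growth of the FastMix noise with $n$ can be removed. What remains is a term $d^2/(k\varepsilon^2)$, which every public sketch must pay and which about $d^3/k$ secret bits eliminate.

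Our bounds leave a gap of up to $L^2$ in the ridge. We have not optimized constants or run experiments. The list in Theorem 3 is neither explicit nor fast, and an efficient construction with the same seed length is open. Theorem 2 bounds compression and is not a general running-time bound. In particular, it does not cover streams of whole rows, where $X^\top X$ can be maintained exactly. Finally, the seed-length bound is information-theoretic: under computational DP, a pseudorandom generator can shorten a secret seed.

## A Auxiliary Lemmas

For $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix $G$ lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). In particular, if $b\le d$ and $a\ge16d$, then

$$\Pr\Big(\|G^\top G/a-I\|>5\sqrt{d/a}\Big)\le2e^{-d/2}.\tag{4}$$

Let $p_Z$ be the density of $S_{\rm G}Z+\eta\xi$, where $\eta\ge1$. Conditioning on $S_{\rm G}$ and applying Pinsker's inequality gives

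$$\|p_Z-p_{Z'}\|_1\le\mathbb E\|S_{\rm G}(Z-Z')\|_F/\eta\le\sqrt{k_1}\,\|Z-Z'\|_F.\tag{5}$$

**Lemma 3.** *If $E$ is symmetric, $\|E\|_F\le1/\gamma$ and $1<\alpha<\gamma$, then both order-$\alpha$ Rényi divergences between $\mathcal N(0,I)$ and $\mathcal N(0,I+E)$ are at most $\varphi(\alpha;\gamma)$.*

*Proof.* Let $a=\alpha$ or $a=1-\alpha$, according to the direction. An eigenvalue $e$ of $E$ contributes

$$\frac{a\log(1+e)-\log(1+ae)}{2(\alpha-1)}=\frac{\alpha e^2}{2}\int_0^1\frac{t\,dt}{(1+te)(1+ate)}\le\frac{\alpha e^2}{2}\int_0^1\frac{t\,dt}{(1-t/\gamma)(1-\alpha t/\gamma)} .$$

The identity at $a=\alpha$ and $e=-1/\gamma$ shows that the right side equals $\gamma^2e^2\varphi(\alpha;\gamma)$. Now sum over the eigenvalues. ∎

The integral also gives $\varphi(\alpha;\gamma)\le\alpha/\gamma^2$ for $\alpha\le\gamma/2$. Under (3), the choice $\alpha=1+\gamma\sqrt{\tau/k_1}$ is in this range, and it yields $\varepsilon_{\rm G}\le k_1/\gamma^2+2\sqrt{k_1\tau}/\gamma\le\varepsilon/2$.

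**Lemma 4.** *If the densities $p,q$ are $(\varepsilon,\delta)$-close and $|\log(p/q)|\le\Lambda$, then ${\rm KL}(p\|q)\le8\varepsilon^2+4\delta\Lambda$.*

*Proof.* We bound the larger quantity $\int(p-q)\log(p/q)$. Since $|p-q|\le(p+q)|\log(p/q)|$, the region where $|\log(p/q)|\le2\varepsilon$ contributes at most $8\varepsilon^2$. Where $p>e^{2\varepsilon}q$, we have $p-q\le2(p-e^\varepsilon q)$, so this region contributes at most $2\delta\Lambda$. The remaining region is symmetric. ∎

## B Proof of Theorem 1

### B.1 Proof of Lemma 1

Suppose $X$ and $X'$ differ in row $j$, which equals $x$ in one of them and zero in the other. The vector $v_j$ does not depend on this row, and $\|u_j\|=1$. Expanding $Z^\top Z$ gives

$$\Sigma'-\Sigma=\pm\big(xx^\top+v_jx^\top+xv_j^\top\big).$$

Since $\|\Sigma^{-1/2}x\|\le1/\eta$, we get $\|E\|_F\le(1+2\eta\mu(X))/\eta^2$. By hypothesis,

$$\eta^2\ge\eta\sqrt\gamma+2\gamma\eta\mu(X)\ge\gamma\big(1+2\eta\mu(X)\big).$$

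Thus $\|E\|_F\le1/\gamma$, and Lemma 3 applies after whitening. ∎

### B.2 Differential Privacy

By the Chernoff bound for $\chi^2_q$, each fixed vector $w$ satisfies

$$\tfrac12\|w\|\le\|Gw\|\le2\|w\|\tag{6}$$

except with probability $2e^{-q/4}\le\delta/(4n)$. The rows of $GQ$ are i.i.d. $\mathcal N(0,\Sigma^{-1}/q)$, so the output law does not depend on the choice of $Q$. If $\Delta=0$, the test always passes and Lemma 1 suffices. Assume $\Delta>0$, and fix neighbors $X,X'$.

**Case 1: both leakages exceed $8\mu_0$.** On either dataset, (6) gives $\widehat\mu>4\mu_0$ except with probability $\delta/4$. Passing the test then requires $z<-\tau$, which has probability $\delta/4$. Both outputs therefore equal $\bot$ with probability at least $1-\delta/2$, so they are $(0,\delta)$-close.

**Case 2: one leakage is at most $8\mu_0$.** Say $\mu(X)\le8\mu_0$. By Lemma 1, the two laws of $S_{\rm G}Z+\eta\xi$ are $(\varepsilon_{\rm G},\delta/2)$-close.

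For the test, choose $Q=\Sigma^{-1/2}$ and $Q'=(I+E)^{-1/2}Q$. Then $Q'^\top Q'=\Sigma'^{-1}$ and $\|Q'\|\le1/\eta$. Since $\|E\|\le1/\gamma\le1/2$, we have $\|(I+E)^{-1/2}-I\|\le1/\gamma$. Also, $\|v_i'-v_i\|\le\Delta$ for every $i$. Hence

$$\|Q'v_i'-Qv_i\|\le\|(Q'-Q)v_i\|+\|Q'(v_i'-v_i)\|\le\frac{8\mu_0}{\gamma}+\frac\Delta\eta .$$

Use the same $G$ on both datasets, and apply (6) to these $n$ differences. Except with probability $\delta/4$,

$$|\widehat\mu-\widehat\mu'|\le\frac{16\mu_0}{\gamma}+\frac{2\Delta}{\eta}\le\mu_0\Big(\frac{16}{\gamma}+\frac1{\sqrt{\gamma d}}\Big).$$

The Laplace noise has scale $\mu_0/\tau$, so the test outcomes are $(16\tau/\gamma+\tau/\sqrt{\gamma d},\,\delta/4)$-close. The output is a function of the test outcome and the independent Gaussian release. Composition proves part 1.

### B.3 Accuracy

For an SRHT and $i\ne j$, we have $\langle u_i,u_j\rangle=b_ib_j\kappa_{ij}$. Here $\kappa_{ij}$ is the average of a nonconstant Hadamard column over the sampled rows. There are fewer than $n$ such columns, each with mean zero. Hoeffding's inequality for sampling without replacement gives $\Delta^2\le2\log(16n/\delta)/k$, except with probability $\delta/8$. Since $\eta=\sqrt\gamma+48\gamma\Delta\sqrt d$, this is the stated bound on $\eta$.

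By Proposition 1, (2) fails with probability at most $\delta/4$. When it holds, $\|\Sigma^{-1/2}X^\top\|\le\sqrt{10/9}$. Let the columns of $B$ be an orthonormal basis for the column space of $X$. Then $X=BB^\top X$, and so

$$\|\Sigma^{-1/2}v_i\|\le\sqrt{10/9}\,f_i(b),\qquad f_i(b)=\Big\|\sum_{j\ne i}b_j\kappa_{ij}B^\top e_j\Big\| .$$

Condition on the sampled rows, which determine $\Delta$. The function $f_i$ is convex and $\Delta$-Lipschitz, and $\mathbb Ef_i^2\le\Delta^2d$. A convex $\Delta$-Lipschitz function of independent signs exceeds its mean by $t$ with probability at most $e^{-t^2/(8\Delta^2)}$ (Boucheron et al., 2013, Theorem 6.10). Thus $\max_if_i\le2\Delta\sqrt d$, except with probability $ne^{-d/8}\le\delta/8$.

On these events, $\mu(X)\le\mu_0$. By (6), $\widehat\mu\le2\mu_0$ except with probability $\delta/4$. Rejection then requires $z>\tau$, which has probability $\delta/4$. The failure probabilities sum to $\delta$.

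### B.4 Runtime Complexity and Ridge

Computing $Z$ takes $O(nd\log n)$ time. The coherence is obtained from one Hadamard transform of the indicator of the sampled rows (Lev et al., 2026b). Forming and factoring $\Sigma$ takes $O(kd^2)$. The vectors $GQv_i$ are the rows of $(S^\top S-I)X(GQ)^\top$, which takes $O(ndq+nq\log n)=O(ndL)$. Step 5 takes $O(k_1kd)$. This completes part 2.

Under (3), we have $\gamma\ge300\tau/\varepsilon$. Also $\tau\le\varepsilon d$. The test therefore costs at most $16\varepsilon/300+\varepsilon/\sqrt{300}<\varepsilon/2$, and the total is at most $\varepsilon$. By (4), $0.9\Sigma\preceq Y^\top Y/k_1\preceq1.1\Sigma$ except with probability $2e^{-d/2}$. Together with (2), this gives

$$0.81\,X^\top X\preceq Y^\top Y/k_1\preceq1.21\,X^\top X+1.1\,\eta^2I,\tag{7}$$

which proves part 3. ∎

## C Proof of Theorem 2

For $\Gamma\in\mathbb R^{h\times h}$ with $\|\Gamma\|<1$, let

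$$\Sigma_\Gamma=\begin{pmatrix}I&\Gamma\\\Gamma^\top&I\end{pmatrix}.$$

Let $\mathbb P_\Gamma$ be the law of an $N\times2h$ matrix with i.i.d. $\mathcal N(0,\Sigma_\Gamma)$ rows, and let $\ell_\Gamma=d\mathbb P_\Gamma/d\mathbb P_0$.

### C.1 Proof of Lemma 2

We use two classical facts.

- **Transportation** (Talagrand, 1996). Let $g$ be standard Gaussian, and let $\nu$ have relative entropy $\kappa<\infty$ with respect to the law of $g$. There is a map $a$ with $g+a(g)\sim\nu$ and $\mathbb E\|a(g)\|^2\le2\kappa$.
- **Maximal correlation** (Kolmogorov and Rozanov, 1960). Let $g_1,g_2$ be jointly Gaussian standard vectors whose cross-covariance has norm $\rho$. For centered square-integrable vector-valued functions $f_1,f_2$,
$$|\mathbb E\langle f_1(g_1),f_2(g_2)\rangle|\le\rho\big(\mathbb E\|f_1\|^2\,\mathbb E\|f_2\|^2\big)^{1/2}.$$

Let $\rho=\|\Gamma\|\le1/2$. Vectorize $(U,V)$ as $w=(u,v)$. Under $\mathbb P_\Gamma$, its covariance is $I+J$, where

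$$J=\begin{pmatrix}0&\Gamma'\\\Gamma'^\top&0\end{pmatrix},\qquad\Gamma'=I_N\otimes\Gamma .$$

Therefore

$$\log\ell_\Gamma(w)=-\tfrac12\log\det(I+J)+\tfrac12w^\top Tw,\qquad T=I-(I+J)^{-1}\succeq J-2\rho^2I.\tag{8}$$

The inequality holds because $T=J-J^2(I+J)^{-1}$.

In both cases below, $u$ and $v$ are conditionally independent given $\Pi$ under $\mathbb P_0$. Writing $\bar u,\bar v$ for their conditional means, we have $\langle\Gamma,\Psi\rangle=\bar u^\top\Gamma'\bar v$. Since $\mathbb E_0\ell_\Gamma=1$, it suffices to prove

$$\log\mathbb E_0[\ell_\Gamma\mid\Pi]\ge\bar u^\top\Gamma'\bar v-3\rho^2K.\tag{9}$$

**Finite Transcripts.** Each transcript corresponds to a rectangle $\mathcal R=\mathcal A\times\mathcal B$. Set $K=-\log\mathbb P_0(\mathcal R)$. Then $\mathbb E_0K$ is the entropy of $\Pi$, which is at most $m$.

Fix a rectangle of positive measure. Let $\nu_1,\nu_2$ be the standard Gaussian law conditioned on $\mathcal A$ and on $\mathcal B$. Their relative entropies sum to $K$. Let $a_1,a_2$ be the corresponding transportation maps. Draw $g=(g_1,g_2)\sim\mathbb P_\Gamma$, and set $y=(a_1(g_1),a_2(g_2))$. Then

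$$\mathbb Ey=(\bar u,\bar v),\qquad\mathbb E\|y\|^2\le2K .$$

The law $\pi$ of $g+y$ has marginals $\nu_1,\nu_2$, so it is concentrated on $\mathcal R$. By data processing, the mutual information between its two blocks is at most $I(g_1;g_2)=\mathbb E\log\ell_\Gamma(g)$. Hence

$$
\begin{aligned}
-\log\mathbb P_\Gamma(\mathcal R)&\le{\rm KL}(\pi\|\mathbb P_\Gamma)={\rm KL}(\pi\|\mathbb P_0)-\mathbb E\log\ell_\Gamma(g+y)\\
&\le K+\mathbb E\log\ell_\Gamma(g)-\mathbb E\log\ell_\Gamma(g+y).
\end{aligned}
$$

Rearranging and using (8),

$$\log\frac{\mathbb P_\Gamma(\mathcal R)}{\mathbb P_0(\mathcal R)}\ge\mathbb E[y^\top Tg]+\tfrac12\mathbb E[y^\top Ty].$$

The matrix $\mathbb E[Tgg^\top]=T(I+J)=J$ has zero diagonal blocks. Thus block $i$ of $Tg$ is independent of $g_i$, and the first term vanishes. For the second term, (8) and maximal correlation give

$$\tfrac12\mathbb E[y^\top Ty]\ge\mathbb E[a_1^\top\Gamma'a_2]-\rho^2\mathbb E\|y\|^2\ge\bar u^\top\Gamma'\bar v-\tfrac32\rho^2\mathbb E\|y\|^2 .$$

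In the last step, one factor of $\rho$ comes from maximal correlation and the other from $\|\Gamma'\|$. This proves (9).

**Linear Transcripts.** By Gram–Schmidt, we may assume that the queries are orthonormal and that each still involves only one block. Their span is a product $\mathcal U\times\mathcal V$. Induction over the queries shows two things under $\mathbb P_0$. Each answer is standard normal given the earlier ones. Given $\Pi$, the vector $w$ is its known projection $\bar w=(\bar u,\bar v)$ plus a standard Gaussian on the orthogonal complement.

Set $K=\|\bar w\|^2/2$, so that $\mathbb E_0K\le m$. Integrating $\ell_\Gamma$ over the complement gives the likelihood ratio of the projection onto $\mathcal U\times\mathcal V$, with that subspace held fixed. This ratio has the form (8), with $J$ replaced by its compression $\bar J$ to the subspace. We have $\|\bar J\|\le\rho$ and ${\rm tr}\,\bar J=0$, so $\det(I+\bar J)\le1$. The log-ratio at $\bar w$ is therefore at least $\bar u^\top\Gamma'\bar v-2\rho^2K$, which proves (9). ∎

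### C.2 The Lower Bound

Let $h=\lfloor d/2\rfloor$, $N=\lceil C_1d(\lambda+1)\rceil\le n$, and $\mathcal K=\{\Theta\in\mathbb R^{h\times h}:\|\Theta\|\le3/4\}$. For $\Theta\in\mathcal K$, draw $W\sim\mathbb P_\Theta$. Let $X$ be $W/\sqrt{8d}$, padded with zeros to size $n\times d$.

Some row of $X$ has norm above one with probability at most $n\Pr(\chi_d^2>4d)\le ne^{-d/2}\le\delta$. Extend the mechanism to such inputs in any way that preserves the type and size of its transcript.

**Step 1: A Finite-Valued Estimator.** By (4), for large $C_1$, we have $\|W^\top W/N-\Sigma_\Theta\|\le1/20$ except with probability $2e^{-d/2}$. Suppose this holds and $A$ satisfies the ridge guarantee. Put $\Omega=\frac14X^\top X+\lambda I$. Polarization gives

$$|a^\top(A-X^\top X)b|\le\tfrac12\big(a^\top\Omega a+b^\top\Omega b\big).$$

Apply this to unit vectors $a,b$ supported on the first and second blocks of $h$ coordinates. The corresponding off-diagonal block $\widehat\Theta$ of $(8d/N)A$ satisfies

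$$\|\widehat\Theta-\Theta\|\le\frac14\cdot\frac{21}{20}+\frac8{C_1}+\frac1{20}\le\frac13 .$$

Let $\mathcal M$ be a $1/24$-net, in operator norm, of the ball of radius $13/12$. It can be chosen inside the ball with $|\mathcal M|\le53^{h^2}\le e^{d^2}$. With probability $0.99$, let $M$ be a point of $\mathcal M$ nearest to $\widehat\Theta$. Otherwise let $M$ be uniform on $\mathcal M$.

Then $\|M-\Theta\|\le3/8$, except with probability $0.11+\delta+2e^{-d/2}\le1/8$. Consequently, $F(\Theta)=\mathbb E_\Theta M$ satisfies

$$\|F(\Theta)-\Theta\|\le\frac38+\frac18\Big(\frac{13}{12}+\frac34\Big)\le\frac58\qquad\text{for all }\Theta\in\mathcal K .$$

**Step 2: Accuracy Forces Correlation with the Score.** Since $M$ is bounded, $F$ is smooth on $\{\|\Theta\|<1\}$. Let $\nu$ be an outer normal to $\mathcal K$ at a boundary point $\Theta$. Then $\langle\Theta,\nu\rangle=\frac34\|\nu\|_*$, where $\|\cdot\|_*$ is the nuclear norm. Step 1 gives $\langle F(\Theta),\nu\rangle\ge\frac16\langle\Theta,\nu\rangle$. By the divergence theorem,

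$$\int_{\mathcal K}{\rm div}\,F\ge\frac{h^2}{6}\,{\rm vol}(\mathcal K).$$

Fix $\Theta\in\mathcal K$ with ${\rm div}\,F(\Theta)\ge h^2/6$. Since $\Sigma_\Theta\succeq I/4$, we can write

$$W=D+\tfrac12(U,V).$$

Here $D$ has i.i.d. $\mathcal N(0,\Sigma_\Theta-I/4)$ rows, and $(U,V)\sim\mathbb P_0$ is independent of $D$. Drawing $(U,V)$ from $\mathbb P_\Gamma$ instead changes $\Theta$ to $\Theta+\Gamma/4$. Thus $F(\Theta+\Gamma/4)=\mathbb E[M\ell_\Gamma(U,V)]$. The gradient of $\ell_\Gamma$ at $\Gamma=0$ is $U^\top V$, so

$$\mathbb E\langle M,U^\top V\rangle=\tfrac14{\rm div}\,F(\Theta)\ge h^2/24 .$$

In the linear case, refine $\Pi$ by recording separately the parts of each measurement that involve $U$ and $V$. For either type, Lemma 2 now applies conditionally on $(D,P,R)$. Let $\Psi$ and $K$ be the resulting functions of $(D,P,R,\Pi)$. Given these four variables, $M$ is independent of $(U,V)$. Therefore

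$$\mathbb E\langle M,\Psi\rangle\ge h^2/24.\tag{10}$$

**Step 3: Correlation Forces Information.** Let $\mathcal I=I(M;R,\Pi\mid D,P)$. For $0<t\le1/4$, set

$$f=t\langle M,\Psi\rangle-12t^2K .$$

Condition on $(D,P)$. If $M$ and $(R,\Pi)$ were drawn independently from their marginals, Lemma 2 would give $\mathbb Ee^f\le1$, because $\|tM\|\le2t\le1/2$. The Donsker–Varadhan inequality therefore gives $\mathbb Ef\le\mathcal I$ under the true joint law. By (10),

$$\mathcal I\ge\frac{th^2}{24}-12t^2m .$$

Since $m\ge d^2$, we may take $t=h^2/(576m)$. This yields

$$\mathcal I\ge\frac{h^4}{27648\,m}.\tag{11}$$

**Step 4: Privacy Limits Information.** The transcript is determined by $(W,D,P,R)$. The rows $w_i$ of $W$ are independent given $(D,P)$. Hence

$$\mathcal I\le r+I(M;W\mid D,P)\le r+\sum_{i=1}^NI(M;w_i\mid W_{-i},D,P).$$

Let $p_X$ be the law of $(P,M)$ on input $X$, and let $X^{(i)}$ be $X$ with row $i$ zeroed. The matrix $X^{(i)}$ depends only on $W_{-i}$. The variational formula for mutual information therefore bounds the $i$th term by $\mathbb E\,{\rm KL}(p_X\|p_{X^{(i)}})$.

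The uniform component of $M$ ensures that $|\log(p_X/p_{X^{(i)}})|\le\log(100|\mathcal M|)\le2d^2$ on every input. When all rows of $X$ have norm at most one, the two laws are $(\varepsilon,\delta)$-close and Lemma 4 applies. The other inputs have probability at most $\delta$. Each term is thus at most $8\varepsilon^2+10\delta d^2\le18\varepsilon^2$, and

$$\mathcal I\le r+18N\varepsilon^2 .$$

Combining this with (11) proves the theorem. ∎

## D Proof of Theorem 3

Set $\eta^2=9\gamma$ and $\beta=\delta/100$. As in (5), $p_{SX}$ denotes the density of $Y$ given $S$. First let $S$ have i.i.d. $\mathcal N(0,1/k)$ entries, and write $\bar p_X=\mathbb E_Sp_{SX}$.

**Step 1: The Gaussian Seed.** Condition on $S_{\rm G}$. Except with probability $2e^{-k/2}\le\beta$, all eigenvalues $\sigma_j^2$ of $S_{\rm G}S_{\rm G}^\top/k$ are at most 9. After a rotation that depends only on $S_{\rm G}$, the rows of $Y$ are independent with laws $\mathcal N(0,\sigma_j^2X^\top X+\eta^2I)$.

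Passing to a neighbor changes each covariance by at most $9/\eta^2=1/\gamma$ in whitened Frobenius norm. By Lemma 3, $X\mapsto\bar p_X$ is $(\varepsilon,\delta/2+\beta)$-DP. Two applications of (4) show that it satisfies (7) with probability at least $1-4e^{-d/2}$.

**Step 2: The Output Reveals Little About the Seed.** Fix $X$. Let $\Sigma_0=X^\top X+\eta^2I$, and let $p_0$ be the density of $k_1$ independent samples from $\mathcal N(0,\Sigma_0)$. Put

$$E=\Sigma_0^{-1/2}X^\top(S^\top S-I)X\Sigma_0^{-1/2}.$$

By (4), $\|E\|\le5\sqrt{d/k}\le1/10$ except with probability $\beta$. For such $S$,

$$\int\frac{p_{SX}^2}{p_0}=\det(I-E^2)^{-k_1/2}\le e^{25k_1d^2/k}.$$

Markov's inequality gives $p_{SX}(Y)/p_0(Y)\le e^{25k_1d^2/k}/\beta$, except with a further probability $\beta$. Marginally $Y\sim\bar p_X$, so $p_0(Y)/\bar p_X(Y)\le1/\beta$ except with probability $\beta$. Thus

$$\Pr\big(p_{SX}(Y)>e^\kappa\,\bar p_X(Y)\big)\le3\beta,\qquad\kappa=25k_1d^2/k+2\log(1/\beta).\tag{12}$$

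**Step 3: A Short List for One Dataset.** Draw independent copies $S_1,\dots,S_T$ of $S$, and let $\widehat p_X=T^{-1}\sum_tp_{S_tX}$. Split each $p_{SX}$ into its restrictions to $\{p_{SX}\le e^\kappa\bar p_X\}$ and to the complement.

By (12), the second parts contribute at most $6\beta$ to $\mathbb E\|\widehat p_X-\bar p_X\|_1$. The average of the first parts has pointwise variance at most $e^\kappa\bar p_X^2/T$. Hence

$$\mathbb E\|\widehat p_X-\bar p_X\|_1\le6\beta+\sqrt{e^\kappa/T}\le7\beta\qquad\text{if }T\ge e^\kappa/\beta^2 .$$

Replacing one matrix changes this distance by at most $2/T$. By McDiarmid's inequality, the distance exceeds $8\beta$ with probability at most $e^{-T\beta^2/2}$.

**Step 4: One List for All Datasets.** Since $\mathbb E\|S\|_F\le\sqrt n$, with probability at least $1/2$ we have

$$T^{-1}\sum_t\|S_t\|_F\le2\sqrt n.\tag{13}$$

By (5), the map $X\mapsto\|\widehat p_X-\bar p_X\|_1$ is then $3\sqrt{k_1n}$-Lipschitz in Frobenius norm. The set of datasets has a net of radius $\beta/(3\sqrt{k_1n})$ and size $e^{O(ndL)}$.

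Let $T=2^r$ be the smallest power of two above $(e^\kappa+CndL)/\beta^2$. Then $r=O(d^3/k+L)$. By a union bound over the net, some list satisfies (13) and $\|\widehat p_X-\bar p_X\|_1\le9\beta$ for every dataset.

By Step 1, the resulting mechanism is $(\varepsilon,\delta/2+19\beta)$-DP, and hence $(\varepsilon,\delta)$-DP. It satisfies (7) with probability at least $9/10$. ∎

## E Proofs of the Consequences

**Corollary 1.** The upper bounds are Theorem 1 without its test, and Theorem 3. If $k\ge n$, we use $S=I$.

For the lower bounds, suppose first that $n<C_1d(\lambda+1)$. Then $\lambda+1>d/(C_1\varepsilon^2)$, which implies both. Otherwise Theorem 2 applies with $m=kd$. For $r\le cd^3/k$ with $c$ small, it gives $\lambda+1=\Omega(d^2/(k\varepsilon^2))$.

Next, restrict an arbitrary private mechanism to datasets supported on the first $N$ rows, with $N$ as in Appendix C.2. It becomes a two-stage mechanism of size $Nd$ with no secret bits: the first stage reads every entry, and the second does everything else. Theorem 2 now gives $\lambda+1=\Omega(\sqrt d/\varepsilon)$ for every $r$. Since $d$ is large, the additive 1 can be absorbed. ∎

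**A Secret SRHT.** Let $k\ge d$ and $n\ge d^2$. If $N>n$, then $\lambda+1=\Omega(d)$ already. Otherwise restrict to the first $N$ rows, and let $N'<2N$ be the smallest power of two that is at least $N$.

The first $N$ columns of the Hadamard matrix have at most $N'$ distinct rows. Up to order and repetition, the measurements are thus specified by $N$ signs and a subset of $\{1,\dots,N'\}$. The second stage can draw the rest of the SRHT from its conditional law. Theorem 2 applies with $r=3N$ and gives $\lambda+1=\Omega(d^2/k)$. ∎

**Corollary 2.** Present the first $\lfloor d/2\rfloor$ columns first in each pass. Recording the memory after each half-pass gives a finite transcript of size $2ps$. For $r\le\varepsilon^2d\lambda$, Theorem 2 gives

$$\max\{2ps,d^2\}=\Omega\big(d^3/(\varepsilon^2\lambda)\big).$$

The right side exceeds $d^2$ when $\lambda\le cd/\varepsilon^2$ with $c$ small. This proves part 1.

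For part 2, use Theorem 1 without its test and with $k=\lceil Cd^2L^2/(\varepsilon^2\lambda)\rceil$. If this is at least $n$, use $S=I$. For part 3, use Theorem 3 with $k=2500\,d$, and store its $O(d^2)$-bit seed.

In both cases, maintain $Z=SX$ entry by entry, rounding each update to a multiple of $(\delta/n)^C$. By (5), rounding changes the output law by at most $\delta$ in total variation. All unrounded partial sums are bounded by $\sqrt n\|S\|_F$. For unit-norm columns, $\|S\|_F=\sqrt n$. For the list, (13) gives $\|S\|_F\le2\sqrt n/\delta$ except with probability $\delta$, and in that exceptional case we output zero. Thus $O(L)$ bits per entry suffice. Starting with a constant fraction of $\delta$ completes the proof. ∎
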